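# How Suspicious Must a Criminal Be? Thresholds for Counting Tips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pimentel-Alarcón and Solís-Lemus proposed to locate a criminal by selecting the house that receives the most tips. In their model, a citizen names a house with probability proportional to its suspiciousness times the citizen's exposure to it. We ask how many times more suspicious than every innocent house the criminal's house must be, in the worst case, for this rule to succeed with unlimited tips. With $n$ houses and all innocent citizens equally likely to tip, the answer is $(\frac12+o(1))\log n$ on their street with linear decay, and $(\frac4{\pi^2}+o(1))\log^2n$ on their street with inverse-distance decay. In any evenly populated city of dimension $D$ with exposure $\text{distance}^{-aD}$, the answer is bounded for $a<1$, of order $\log^2n$ for $a=1$, and polynomial for $a>1$. We find the exact exponent, which has a second transition at $a=3/2$. If innocent houses are either ignored or equally suspicious, this transition moves to the golden ratio. Finally, for $a\ge1$, a tipping prior that decays as $\text{distance}^{-bD}$ from the criminal makes the answer bounded if and only if $b\ge1$.

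**Keywords.** Crowdsourcing; anonymous tips; plurality; Luce choice model; phase transitions.

## 1 Introduction

A house with nothing suspicious around it collects the tips of a whole neighborhood. A far more suspicious house may collect fewer, because its neighbors have much else to look at. More tips will not correct this error. So how much must a criminal stand out before the police can trust the count?

The model behind this question is due to Pimentel-Alarcón and Solís-Lemus [1]. They prove that counting works when a majority of the citizens each favor the criminal's house by a sufficient margin. This is a strong requirement. On their inverse-distance street with equally suspicious innocent houses, it forces the criminal's house to be of order $n$ times more suspicious than the others.

The model is a case of Luce's choice rule [2], and has the same form as Huff's model of retail competition [3]. Counting wins is known to recover the top items when comparisons or menus are sampled uniformly [4, 5]. When the exposures are known, the weights can instead be estimated by matrix scaling [6, 7]. The closest worst-case study that we know is by Goyal and Sarmasarkar [8], who analyze plurality when voters choose at random according to distance. Their candidates have no inherent weights, and they measure the social cost of the winner. Aronov et al. [9] study the multiplicative advantage that lets a well-placed candidate beat any single rival. Our bad examples use vote splitting, a classical weakness of plurality [10]. To our knowledge, the advantage needed to overcome it in a geographic model has not been determined.

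In this paper we find this advantage, including its leading constant, for both streets of [1]. We also find its order of growth for power-law exposures and priors in evenly populated cities.

**Organization of the Paper.** Section 2 defines the threshold and states the results. Section 3 contains the proofs. Section 4 discusses the number of tips and what remains open.

## 2 Model and Main Results

There are $n$ houses with one citizen each, and the criminal lives in house $\star$. House $k$ has suspiciousness, or *weight*, $p_k\ge0$. We scale the weights so that the largest innocent weight is $1$, and write $\rho:=p_\star>0$. Citizen $i$ has exposure $\mathbf G_{ik}>0$ to each house $k\neq i$, and $\mathbf G_{ii}=0$. As in [1], a tip from citizen $i$ names house $k$ with probability

$$\mathbf P_{ik}:=\frac{\mathbf G_{ik}\,p_k}{Z_i},\qquad Z_i:=\sum_l \mathbf G_{il}\,p_l .$$

We assume that the criminal does not call the police. Tips are independent, and each comes from citizen $i\ne\star$ with probability proportional to a prior $w_i$. Until Section 2.2 we take $w_i=1$. The expected share of house $k$ is proportional to

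$$V_k:=\sum_{i\neq\star}w_i\,\mathbf P_{ik}.$$

We study the threshold

$$R_n:=\sup\{\rho \;:\; V_j\ge V_\star\text{ for some location }\star,\text{ some innocent weights, and some }j\ne\star\}.$$

If $\rho>R_n$, then the most suggested house is $\star$ with probability tending to one as tips accumulate. Our lower bounds give weights with $V_j>V_\star$, for which this probability tends to zero.

Our first result covers the two streets used in the experiments of [1]. Logarithms are natural.

**Theorem 1.** *Number the houses $1,\dots,n$ along a street.*

*(i) If $\mathbf G_{ik}=n-|i-k|$ for $i\ne k$, then $R_n=\left(\tfrac12+o(1)\right)\log n$.*

*(ii) If $\mathbf G_{ik}=1/|i-k|$ for $i\neq k$, then $R_n=\left(\tfrac4{\pi^2}+o(1)\right)\log^2 n$.*

In words, no fixed advantage suffices on a long street, but a slowly growing one does.

### 2.1 General Cities

Let $d_{ik}$ be a metric on the houses. We say that the city is *evenly populated of dimension $D$*, with constant $\kappa\ge1$, if for every $i$ and $\ell$, the $\ell^{th}$ closest other house $k$ satisfies

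$$\ell/\kappa\;\le\; t_{ik}:=d_{ik}^D\;\le\;\kappa\ell. \tag{1}$$

A street has $D=1$, and a square grid has $D=2$. From now on we consider such cities, with

$$\mathbf G_{ik}=t_{ik}^{-a}\qquad(i\neq k),$$

where $a>0$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $D$, $\kappa$ and the decay exponents, and $n$ is assumed large.

**Theorem 2.** *If $a<1$, then $R_n\lesssim1$. Otherwise,*

$$R_n\;\asymp\;\begin{cases}\log^2n & a=1,\\ n^{2a(a-1)/(2a-1)} & 1<a\le 3/2,\\ n^{a/2} & a\ge 3/2.\end{cases}$$

*Example 1.* With inverse-distance exposure, the threshold is bounded on a square grid, although it diverges on a street. With inverse-square exposure, it has order $\log^2n$ on the grid and order $n$ on the street.

The worst weights in Theorem 2 are finely graded. One may prefer a model where each innocent house is either a suspect or not. Let $R_n^{01}$ be the threshold when innocent weights lie in $\{0,1\}$, and let $\varphi:=(1+\sqrt5)/2$.

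**Theorem 3.** *For $a>1$,*

$$R_n^{01}\;\asymp\;\begin{cases}n^{a(a^2-1)/(a^2+a-1)} & a<\varphi,\\ n^{\varphi/2}(\log n)^{-\varphi^2/2} & a=\varphi,\\ n^{a/2} & a>\varphi.\end{cases}$$

To build some intuition, think of the other innocent houses as decoys. They must draw tips away from the criminal without drawing too many from a rival $j$. With weights in $\{0,1\}$, the best tradeoff is governed by $\int t^{-a^2/(1+a)}\,dt$. This integral is dominated by the scale of the whole city if $a^2<a+1$, and by the rival's neighborhood if $a^2>a+1$.

### 2.2 Tipping Prior

It is suggested in [1] that citizens near the criminal tip more often, and that this helps. We quantify this for $w_i=t_{i\star}^{-b}$, with $b\ge0$. For $b<1$ define

$$\nu_0:=\frac{1-b}{2-b},\qquad \nu_1:=\frac{(a-1)(2-b)}{a+(a-1)(1-b)},\qquad \nu_2:=\frac{(a^2-1)(1-b)}{a+(a^2-1)(1-b)}.$$

**Theorem 4.** *Consider the cities of Section 2.1, with $w_i=t_{i\star}^{-b}$.*

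*(i) If $a<1$ or $b\ge1$, then $R_n\lesssim1$.*

*(ii) If $a=1$ and $b<1$, then $R_n\asymp\log^2n$.*

*(iii) If $a>1$ and $b<1$, then $R_n\asymp n^{a\min\{\nu_0,\nu_1\}}$, and*

$$R_n^{01}\;\asymp\;\begin{cases}n^{a\nu_2}&a<\varphi,\\ n^{a\nu_0}(\log n)^{-\varphi^2/(2-b)}&a=\varphi,\\ n^{a\nu_0}&a>\varphi.\end{cases}$$

Theorems 2 and 3 are the case $b=0$. Notice that on a street, the prior $1/d_{i\star}$ proposed in [1] has $b=1$. When $a\ge1$, it is exactly the slowest power decay that keeps the threshold bounded.

## 3 Proofs

We use two facts without comment. First, by (1), for $t\le\kappa(n-1)$ the number of houses $k\ne i$ with $t_{ik}\le t$ lies between $\lfloor t/\kappa\rfloor$ and $\kappa t$. So sums of powers of $t_{ik}$ can be compared with sums over integers. Second, $t_{ik}\le2^D\max\{t_{il},t_{lk}\}$.

### Proof of Theorem 1(i)

Let $K:=\sum_kp_k$ and $\bar Z_i:=\sum_kp_k(n-|i-k|)$. Then $\bar Z_i-n\le Z_i\le\bar Z_i$ for $i\ne\star$, and $\bar Z_1+\bar Z_n=(n+1)K$. Reflecting the street, assume $\bar Z_n\le\bar Z_1$, and put

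$$\mu:=\frac{\bar Z_n}{nK}=\frac{\sum_kkp_k}{nK}\in\left[\tfrac1n,\tfrac23\right].$$

Since $\bar Z_i$ is concave in $i$, and $|i-k|\ge i-k$,

$$K\max\{n\mu,\,(1-\mu)(n-i)\}\;\le\;\bar Z_i\;\le\;K(n-i+n\mu). \tag{2}$$

*Upper bound.* Suppose $V_j\ge V_\star$ along a sequence of instances with $\rho\to\infty$. Let $\eta:=\max\{\mu,1/K\}$ and $y_i:=\bar Z_i/n$. From $\mathbf P_{ij}\le\min\{1,n/Z_i\}$ we obtain

$$\mathbf P_{ij}\le \frac2{\max\{1,y_i\}}\qquad\text{and}\qquad \mathbf P_{ij}\le\frac1{y_i}+\frac2{y_i^2}.$$

By the first bound and (2), the at most $2\eta n$ citizens with $n-i\le\eta n$ contribute at most $4n/K$ to $V_j$. Apply the second bound to the others. Since $\mu\log(1/\eta)\le\mu\log(1/\mu)\le1$, this gives

$$V_j\le\frac nK\left(\frac{\log(1/\eta)}{1-\mu}+O(1)\right)=\frac nK\big(\log(1/\eta)+O(1)\big). \tag{3}$$

On the other hand,

$$V_\star\;\ge\;\frac\rho K\sum_{i\ne\star}\frac{n-|i-\star|}{n-i+n\mu}\;\ge\;\frac\rho K\sum_{\ell=1}^{n-1}\frac\ell{\ell+n\mu}. \tag{4}$$

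The last step is the rearrangement inequality: the $\ell^{th}$ smallest numerator is at least $\ell$, and the $\ell^{th}$ smallest denominator is at most $\ell+n\mu$.

The last sum is $\gtrsim n$, so $\log(1/\eta)\gtrsim\rho$. It follows that $\mu\to0$, so the sum is in fact $(1-o(1))n$. It also follows that $K\ge1/\eta\ge2\rho$ eventually. The innocent weights then total at least $K/2$, and each is at most $1$, whence $\sum_kkp_k\ge K^2/8$. Thus $\eta^2\ge\mu/K\ge1/(8n)$. Now (3) and (4) give $\rho\le(\frac12+o(1))\log n$.

*Lower bound.* Let $\star=1$, $j=n$ and $\rho\le\log n$. Give weight $1$ to houses $2,\dots,\lceil\sqrt n\rceil$ and $n$, and weight $0$ to the other innocent houses. Then $K\sim\sqrt n$ and $n\mu=O(\sqrt n)$, so by (2),

$$V_j\ge\frac1K\sum_{i=2}^{n-1}\frac i{n-i+O(\sqrt n)}=\frac nK\left(\tfrac12\log n-O(1)\right).$$

For $2\le k\le\lceil\sqrt n\rceil$ and $i\ne k$ we have $\mathbf G_{ik}\ge(1-o(1))\mathbf G_{i\star}$. Hence $V_\star\le(1+o(1))\rho n/K$, and the bound follows. □

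### Proof of Theorem 1(ii)

We prove the lower bound in a form that also serves Theorem 4.

**Lemma 1.** *If $a=1$ and $b<1$, then $R_n\gtrsim\log^2n$. On the street with $b=0$, $R_n\ge(\frac4{\pi^2}-o(1))\log^2n$.*

*Proof.* Fix $0<\epsilon<(1-b)/3$, and let $M:=n^{b+\epsilon}$ and $r:=\lceil n^{1-\epsilon}\rceil$. Choose $\star$ and $j$ with $t_{j\star}\asymp n$. On the street, take $\star=1$ and $j=n-r$. For $k\ne j,\star$ let

$$u_k:=\sqrt{w_k\mathbf G_{k\star}/\mathbf G_{kj}},\qquad I:=\sum_{k\neq j,\star}u_k\mathbf G_{kj}=\sum_{k\neq j,\star}t_{k\star}^{-(1+b)/2}\,t_{kj}^{-1/2}\asymp n^{-b/2}.$$

Set $p_k:=\min\{1,u_k/(MI)\}$ and $p_j:=1$, and let $1\le\rho\le\log^3n$.

Consider a citizen $i$ with $n^{b+2\epsilon}\le t_{ij}\le r$. We split $Z_i$ into three parts.

- Houses $j$ and $\star$ contribute $o(1/M)$.
- Other houses with $t_{kj}\ge n^{1-\epsilon/2}$ have $\mathbf G_{ik}\sim\mathbf G_{kj}$, so they contribute at most $(1+o(1))/M$.
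- The rest have $p_k\lesssim n^{-\epsilon/4}/M$. Since $\sum_k\mathbf G_{ik}\lesssim\log n$, they contribute $o(1/M)$.

Let $L'\asymp n^{-b}\log n$ be the sum of $w_i\mathbf G_{ij}$ over these citizens. We have shown that

$$V_j\ge(1-o(1))ML'.$$

Next, call $i$ *far* if $\min\{t_{ij},t_{i\star}\}>r$. If $i$ is far, then $p_k\sim p_i$ whenever $t_{ik}\le n^{1-2\epsilon}$. So $Z_i\ge(1-o(1))p_iL$, where

$$L:=\min_{i\text{ far}}\ \sum_{k:\,t_{ik}\le n^{1-2\epsilon}}\mathbf G_{ik}\;\asymp\;\log n .$$

For every other $i\ne j,\star$, the nearest house gives $Z_i\gtrsim p_i$. These citizens account for a fraction $O(n^{-\epsilon(1-b)/2})$ of the sum $I$. Also, by the definition of $p_i$,

$$w_i\mathbf G_{i\star}/p_i\le w_i\mathbf G_{i\star}+MI\,u_i\mathbf G_{ij}.$$

Citizen $j$ contributes $O(1)$ to $V_\star$. Summing, and using $MI^2\asymp n^\epsilon$,

$$V_\star\le(1+o(1))\frac{\rho MI^2}L+O(\rho\log n)=(1+o(1))\frac{\rho MI^2}L.$$

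We conclude that $R_n\ge(1-o(1))LL'/I^2\asymp\log^2n$. On the street with $b=0$,

$$L\sim2(1-2\epsilon)\log n,\qquad L'\sim2(1-3\epsilon)\log n,\qquad I\to\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\pi.$$

Letting $\epsilon\to0$ finishes the proof. □

It remains to prove the upper bound on the street. Suppose $V_j\ge V_\star$ with $\rho\to\infty$, and let $s:=d_{j\star}$. Since $\mathbf G_{ij}\le(1+s)\mathbf G_{i\star}$ for $i\neq\star$, we have $\rho\le1+s$, so $s\to\infty$.

Fix a small $\epsilon>0$. Citizens with $d_{ij}>\epsilon s$ have $\mathbf G_{ij}\le(1+1/\epsilon)\mathbf G_{i\star}$, so they contribute $o(V_\star)$ to $V_j$. Among the remaining citizens, let $v$ minimize $Z_v$, and put $z:=Z_v$. Then

$$V_\star\le(2+o(1))\frac{\log s}z. \tag{5}$$

Let $\mathcal E$ be the set of citizens strictly between $\star$ and $j$ with $d_{ij}\ge\sqrt\epsilon\,s$. For $i\in\mathcal E$ and any $k\ne v$, the triangle inequality gives $d_{vk}\le(1+\sqrt\epsilon)d_{ij}+d_{ik}$. Therefore

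$$\sum_{i\in\mathcal E}\mathbf G_{ij}\mathbf G_{ik}\le\mathbf G_{vk}\sum_{i\in\mathcal E}\big((1+\sqrt\epsilon)\mathbf G_{ik}+\mathbf G_{ij}\big)\le\mathbf G_{vk}\Big(2(1+\sqrt\epsilon)(1+\log s)+\epsilon^{-1/2}\Big).$$

For $k=v$ the left side is $O(1/(\epsilon s))$, which is $o(z)$ because $z\ge\rho/(2s)$. Multiplying by $p_k$ and summing over $k$,

$$\sum_{i\in\mathcal E}\mathbf G_{ij}Z_i\le(2+2\sqrt\epsilon+o(1))\,z\log s.$$

By the Cauchy–Schwarz inequality,

$$V_\star\;\ge\;\rho\,\frac{\big(\sum_{i\in\mathcal E}\sqrt{\mathbf G_{i\star}\mathbf G_{ij}}\big)^2}{\sum_{i\in\mathcal E}\mathbf G_{ij}Z_i}\;\ge\;\rho\,\frac{\Big(\int_0^{1-\sqrt\epsilon}\frac{dx}{\sqrt{x(1-x)}}\Big)^2-o(1)}{(2+2\sqrt\epsilon)\,z\log s}.$$

Compare this with (5), use $s\le n$, and let $\epsilon\to0$. □

### Proof of Theorems 2, 3 and 4

It suffices to prove Theorem 4. For the upper bounds we assume only that

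$$V_j\ge V_\star/2\quad\text{for some }j\ne\star. \tag{6}$$

We may also assume that $\rho$ exceeds a large constant.

**Step 1: the rival's tips are local.** Let $s:=t_{j\star}$, and define

$$\mathcal B:=\{i:d_{ij}\le d_{j\star}/4\},\qquad \mathcal B^+:=\{i:d_{ij}\le d_{j\star}/2\},$$

$$W:=\sum_{i\in\mathcal B}\mathbf P_{ij},\qquad Y:=\sum_{i\in\mathcal B^+}\frac1{Z_i}.$$

Let $v$ minimize $Z_v$ over $\mathcal B$, and put $z:=Z_v$. Notice that $|\mathcal B|\asymp s$, that $t_{i\star}\asymp s$ on $\mathcal B^+$, and that $z\gtrsim\rho s^{-a}$.

Outside $\mathcal B$ we have $d_{i\star}\le5d_{ij}$, so $\mathbf P_{ij}\le5^{aD}\mathbf P_{i\star}/\rho\le\mathbf P_{i\star}/4$. By (6), the citizens of $\mathcal B$ contribute at least $V_\star/4$ to $V_j$. Also, the citizens of $\mathcal B^+$ give $V_\star\gtrsim\rho s^{-a-b}Y$, and clearly $W\lesssim Y$. Thus

$$V_\star\lesssim s^{-b}W,\qquad \rho Y\lesssim s^aW,\qquad \rho\lesssim s^a. \tag{7}$$

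**Step 2: upper bounds for $a\le1$.** Let $S:=\sum_{\ell\le|\mathcal B|}\ell^{-a}$, so that $\sum_{i\in\mathcal B}\mathbf G_{ik}\lesssim S$ for every $k$. In particular, $W\lesssim S/z$.

For $i\in\mathcal B$ and $k\ne v$ we have $t_{vk}^a\lesssim s^a+t_{ik}^a$, whence $\mathbf G_{ik}\lesssim\mathbf G_{vk}(s^a\mathbf G_{ik}+1)$. Summing against $p_k$, and treating $k=v$ separately,

$$\sum_{i\in\mathcal B}Z_i\lesssim z(s^aS+s)+S\lesssim zs^aS.$$

By Cauchy–Schwarz, $Y\gtrsim s^{2-a}/(zS)$. Now (7) gives $\rho\lesssim(s^{a-1}S)^2$. This is $O(1)$ if $a<1$, and $O(\log^2n)$ if $a=1$. With Lemma 1, this proves part (ii).

Now let $a=1$ and $b\ge1$, and put $K:=zs\gtrsim\rho$. From $\mathbf P_{ij}\le\min\{1,\mathbf G_{ij}/z\}$ we get $W\lesssim\min\{\log K,s\}/z$. So by (7),

$$V_\star\lesssim\min\Big\{\frac{\log K}K,\frac1z\Big\}\lesssim\frac1{\log K+z}. \tag{8}$$

Let $i$ be the criminal's nearest neighbor. The innocent houses with $d_{kv}\le2d_{iv}$ have total weight $\lesssim zs+1\lesssim K$. Each has weight at most $1$, so together they contribute $\lesssim\log K$ to $Z_i$. The other innocent houses have $d_{ik}\ge d_{kv}/2$, so they contribute $\lesssim z$. Hence

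$$V_\star\gtrsim\min\Big\{1,\frac{\rho}{\log K+z}\Big\}.$$

By (8), either $K\lesssim\log K$ or $\rho\lesssim1$. In both cases $\rho\lesssim1$.

**Step 3: a lower bound on $Y$ for $a>1$.** Put $N:=\rho^{1/a}$, so that $N\lesssim s$ by (7). Innocent houses now contribute $O(1)$ to every $Z_i$. So $\mathbf P_{i\star}\gtrsim1$ whenever $t_{i\star}\le N$, and

$$\sum_{\ell\le N}\ell^{-b}\lesssim V_\star\lesssim s^{-b}W.$$

If $b\ge1$, the right side is $\lesssim s^{1-b}\lesssim N^{1-b}$, which forces $N\lesssim1$. This completes part (i). From now on $b<1$, and we have

$$W\gtrsim N^{1-b}s^b. \tag{9}$$

In particular, $W$ is large.

We treat both thresholds together. Let $\sigma:=1$ for arbitrary innocent weights, and $\sigma:=a$ for weights in $\{0,1\}$. Define

$$\theta:=\frac{a\sigma}{1+\sigma},\qquad Q(W,s):=W^{1+a}+W^{a\sigma}\Big(\int_W^st^{-\theta}dt\Big)^{1+\sigma}.$$

**Lemma 2.** *In this setting, $NW\lesssim s$ and $Y\gtrsim Q(W,s)$.*

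*Proof.* At most $W/2$ citizens other than $j$ have $t_{ij}\le W/(2\kappa)$. Since $p_j\le1$,

$$\sum_{i\in\mathcal B:\ t_{ij}>W/(2\kappa)}\frac{t_{ij}^{-a}}{Z_i}\;\ge\;\frac W2.$$

Bounding the numerators gives $Y\gtrsim W^{1+a}$. Bounding the denominators gives $z\lesssim W^{-a}$. By (7), the first of these implies $NW\lesssim s$, so $s/W$ is large.

Let $\Lambda:=4\kappa^2$, and let $T$ range over the numbers $W,\Lambda W,\Lambda^2W,\dots$ that are at most $cs$, for a small constant $c$. Consider the shells

$$\mathcal A_T:=\{i:T<t_{iv}\le\Lambda T\},\qquad \mathcal A_T^+:=\{k:2^{-D}T<t_{kv}\le2^D\Lambda T\}.$$

They all lie in $\mathcal B^+$. The $\mathcal A_T$ are disjoint, with $|\mathcal A_T|\asymp T$, and the $\mathcal A_T^+$ have bounded overlap. So the total weights $K_T$ of the shells $\mathcal A_T^+$ satisfy

$$\sum_TK_TT^{-a}\lesssim z\lesssim W^{-a}. \tag{10}$$

Let $i\in\mathcal A_T$. Every house $k\notin\mathcal A_T^+$ has $d_{ik}\ge d_{kv}/2$, and house $v$ has $p_v\mathbf G_{iv}\le W^{-a}$. So the houses outside $\mathcal A_T^+$ contribute $\lesssim W^{-a}$ to $Z_i$.

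We claim that on some set containing at least half of $\mathcal A_T$, the average contribution of $\mathcal A_T^+$ to $Z_i$ is $\lesssim(K_T/T)^\sigma$. For $\sigma=1$ this holds because the column sums of $\mathbf G$ are bounded. For $\sigma=a$, the shell contains $K_T$ houses of weight $1$, and we may assume $K_T>0$. Discard each citizen $i$ with $0<t_{ik}\le\tau:=|\mathcal A_T|/(2\kappa K_T)$ for one of these houses $k$. At least half of $\mathcal A_T$ remains. The total contribution to the remaining citizens is $\lesssim K_T\tau^{1-a}\lesssim T(K_T/T)^a$, as claimed.

Put $\zeta_T:=K_TT^{-a}+T^{1-a}W^{-a/\sigma}$. On the set just found, the average of $Z_i$ is $\lesssim(T^{a-1}\zeta_T)^\sigma$. Also $\sum_T\zeta_T\lesssim W^{-a}$, by (10) and $\sigma\le a$. Applying Cauchy–Schwarz within each shell, and then Hölder's inequality across shells,

$$Y\gtrsim\sum_T\frac{T^{1+\sigma-a\sigma}}{\zeta_T^\sigma}\ge\frac{\big(\sum_TT^{1-\theta}\big)^{1+\sigma}}{\big(\sum_T\zeta_T\big)^\sigma}\gtrsim W^{a\sigma}\Big(\int_W^st^{-\theta}dt\Big)^{1+\sigma}.\qquad\square$$

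**Step 4: upper bounds for $a>1$.** By (7) and Lemma 2,

$$N^a\,Q(W,s)\lesssim s^aW. \tag{11}$$

We combine this with (9) and $s\lesssim n$.

- The first term of $Q$ gives $NW\lesssim s$, whence $N\lesssim n^{\nu_0}$.
- If $\theta<1$, the second term gives $N^aW^{a\sigma-1}\lesssim s^{(a-1)(1+\sigma)}$. For $\sigma=1$ this is the range $a<2$, and we get $N\lesssim n^{\nu_1}$. For $\sigma=a$ it is the range $a<\varphi$, and we get $N\lesssim n^{\nu_2}$.
- If $\sigma=a=\varphi$, then $\theta=1$ and $(1+a)/a=\varphi$. The second term gives $N\lesssim x/(\log x)^\varphi$, where $x:=s/W\lesssim(n/N)^{1-b}$. This function increases for large $x$, and $N\lesssim\sqrt n$ by the first item. So $N^{2-b}\lesssim n^{1-b}(\log n)^{-\varphi}$.

Direct calculation shows that $\nu_1\ge\nu_0$ exactly when $a\ge1+\nu_0$, which includes all $a\ge2$. Similarly, $\nu_2\ge\nu_0$ exactly when $a\ge\varphi$. Since $\rho=N^a$, all upper bounds in part (iii) follow.

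**Step 5: lower bounds for $a>1$.** Now define $N$ so that $N^a$ is the expression claimed in part (iii), and let $M:=N^{1-b}n^b$. Then

$$NM\lesssim n,\qquad N^aQ(M,n)\lesssim n^aM. \tag{12}$$

For the terms of $Q$ considered in Step 4, this is the same calculation with $(W,s)=(M,n)$. In the remaining cases, $\theta>1$ or $(\sigma,a)=(1,2)$. There the second term of $Q(M,n)$ is $O(M^{1+\sigma})$ or $O(M^2\log^2n)$, respectively, so it is $O(M^{1+a})$.

Take any $\star$, and let $j$ be a farthest house from it. Set $p_j:=1$ and $\rho:=\delta N^a$ for a small constant $\delta$. The hidden constants below do not depend on $\delta$. On the set $\mathcal D:=\{k\ne\star:t_{kj}>M\}$ define

$$u_k:=\Big(\frac{w_k\mathbf G_{k\star}}{\mathbf G_{kj}}\Big)^{\frac1{1+\sigma}},\qquad I:=\sum_{k\in\mathcal D}u_k\mathbf G_{kj},\qquad x_k:=\min\Big\{1,\frac{u_k}{M^aI}\Big\}.$$

If $\sigma=1$, let $p_k:=x_k$. If $\sigma=a$, let the $p_k$ be independent Bernoulli variables with means $x_k$. All other innocent houses get weight $0$.

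*The rival's tips.* By Markov's inequality, $\sum_{k\in\mathcal D}p_k\mathbf G_{kj}\le3M^{-a}$ with probability at least $2/3$. On this event, every $i$ with $0<t_{ij}\le2^{-D}M$ has

$$Z_i-\mathbf G_{ij}\lesssim M^{-a}+\rho n^{-a}\lesssim M^{-a}.$$

So $\mathbf P_{ij}\gtrsim1$ for these citizens, and

$$V_j\gtrsim Mn^{-b}=N^{1-b}. \tag{13}$$

*The criminal's tips.* Citizens with $t_{i\star}\le\rho^{1/a}$ contribute $\lesssim\rho^{(1-b)/a}$ to $V_\star$, and citizen $j$ contributes $O(1)$. Citizens with $0<t_{ij}\le2^DM$ have $Z_i\gtrsim M^{-a}$, so they contribute $\lesssim\rho n^{-a-b}M^{1+a}$.

We claim that every other citizen satisfies $\mathsf E[1/Z_i]\lesssim x_i^{-\sigma}$. Let $\tau_i:=2^{-D}\min\{t_{ij},t_{i\star}\}$, which is large. All houses with $t_{ik}\le\tau_i$ lie in $\mathcal D$ and have $x_k\asymp x_i$. If $\sigma=1$, the nearest of them proves the claim.

If $\sigma=a$, let $T_i$ be the minimum of $\tau_i$ and all $t_{ik}$ with $k\ne i$ and $p_k=1$. Then $1/Z_i\lesssim T_i^a$. This holds even when $T_i=\tau_i$, because $p_j,p_\star\ge1$. Moreover, $\mathsf P(T_i>t)\lesssim e^{-cx_it}$ for a constant $c>0$. Integrating proves the claim.

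By the definition of $x_i$,

$$w_i\mathbf G_{i\star}\,x_i^{-\sigma}\le w_i\mathbf G_{i\star}+(M^aI)^\sigma u_i\mathbf G_{ij}.$$

Summing over these citizens, who all have $t_{i\star}>\rho^{1/a}$, and adding the earlier contributions,

$$\mathsf E[V_\star]\lesssim\rho^{(1-b)/a}+\rho n^{-a-b}M^{1+a}+\rho M^{a\sigma}I^{1+\sigma}. \tag{14}$$

To bound $I$, notice that $u_k\mathbf G_{kj}=t_{k\star}^{-(a+b)/(1+\sigma)}\,t_{kj}^{-\theta}$, and that every house has $t_{k\star}\gtrsim n$ or $t_{kj}\gtrsim n$. Therefore

$$I\lesssim n^{-\frac{a+b}{1+\sigma}}\int_M^nt^{-\theta}dt+n^{-\theta}\Big(n^{1-\frac{a+b}{1+\sigma}}+\log n\Big)\lesssim n^{-\frac{a+b}{1+\sigma}}\int_M^nt^{-\theta}dt+n^{-\theta}\log n.$$

Substituting in (14) and using (12),

$$\begin{aligned}\mathsf E[V_\star]&\lesssim\rho^{(1-b)/a}+\rho n^{-a-b}Q(M,n)+\rho(M/n)^{a\sigma}(\log n)^{1+\sigma}\\&\lesssim\big(\delta^{(1-b)/a}+\delta\big)N^{1-b}+(\log n)^{1+\sigma}.\end{aligned}$$

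The last term is $o(N^{1-b})$. With probability at least $1/3$, both (13) and $V_\star\le3\,\mathsf E[V_\star]$ hold. So for small $\delta$ and large $n$, some choice of weights has $V_j>V_\star$. This proves part (iii). □

## 4 Conclusions and Discussion

We determined how far a criminal must stand out for counting to succeed, whatever the innocent weights. On the inverse-distance street of [1], a factor of order $\log^2n$ is necessary and sufficient. With faster power decay the factor is polynomial, unless the tips come predominantly from near the criminal.

**Number of Tips.** The upper bounds of Theorem 4 were proved under (6). So once $\rho$ exceeds them by a suitable constant factor, the probabilities $q_k:=V_k/\sum_lV_l$ satisfy $q_\star\ge2q_j$ for all $j\ne\star$. In particular, $q_\star\ge1/n$. By the Chernoff bound, house $j$ ties or beats $\star$ after $m$ tips with probability at most

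$$\big(1-(\sqrt{q_\star}-\sqrt{q_j})^2\big)^m\le e^{-mq_\star/12}.$$

Hence $m\ge12\,n\log(n/\epsilon)$ tips identify the criminal with probability at least $1-\epsilon$.

**Errors without Lies.** The adversaries in [1] submit false tips. In our examples every citizen follows the model, and the wrong house wins only because of how suspicion is distributed over the city. Moreover, the constructions for Theorems 2–4 work for every location of the criminal.

**Open Questions.** Our results are asymptotic and concern the worst case. They do not give the threshold for typical weights, or the leading constants for $a>1$. It would also be interesting to know whether $R_n$ can be approximated efficiently for an arbitrary matrix $\mathbf G$.

## References

1. Pimentel-Alarcón DL, Solís-Lemus CR. 2016. Crime detection via crowdsourcing. *Mexican Conference on Pattern Recognition*.
2. Luce RD. 1959. *Individual Choice Behavior: A Theoretical Analysis*. Wiley.
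3. Huff DL. 1964. Defining and estimating a trading area. *Journal of Marketing*. 28(3):34–38.
4. Shah NB, Wainwright MJ. 2018. Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research*. 18(199):1–38.
5. Nguyen D. 2022. Efficient and accurate top-$K$ recovery from choice data. arXiv:2206.11995.
6. Maystre L, Grossglauser M. 2016. ChoiceRank: Identifying preferences from node traffic in networks. arXiv:1610.06525.
7. Qu Z, Galichon A, Gao W, Ugander J. 2023. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
8. Goyal M, Sarmasarkar S. 2024. Metric distortion under probabilistic voting. arXiv:2405.14223.
9. Aronov B, de Berg M, Gudmundsson J, Horton M. 2020. On β-plurality points in spatial voting games. arXiv:2003.07513.
10. Tideman TN. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*. 4:185–206.
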